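# Lossless Discretization in the Estimation of Linear Functionals from Indirect Noisy Observations

Claude

*Autonomous unpublished manuscript*

Indirect noisy observations are to be reduced to $n$ numbers before it is known which linear functional of the solution will be wanted. We ask whether this is possible with no increase at all in the worst-case error. For linear strategies under white noise, and for arbitrary strategies under bounded noise, the $n$th minimal error is determined exactly for every operator acting along a Hilbert scale. The optimal design comes from an indefinite eigenvalue problem. Apart from a limiting case, the error stops decreasing at a finite $n$, which is identified. The same is then proved for arbitrary estimators under white noise, provided the class of functionals is rough enough. This includes the exact value of the nonlinear minimax error. For the smoothest functionals, in contrast, it can happen that no finite design is lossless.

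*Key Words:* inverse problems; linear functionals; optimal design; exact minimax risk; information complexity.

## 1. INTRODUCTION

Let an element $x$ of a real Hilbert space $X$ be observed as

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $A$ is a linear operator and $\xi$ is noise. Suppose that only the numbers

$$y_{\delta,i}=\langle y_\delta,\varphi_i\rangle,\qquad i=1,\dots,n, \tag{2}$$

are recorded. The orthonormal system $\Phi=\{\varphi_1,\dots,\varphi_n\}$ is called the design. Afterwards a functional $f$ from a known class is named, and $\langle f,x\rangle$ has to be estimated.

Mathé and Pereverzev [14] found the order of the smallest $n$ for which the error is at most $C$ times the error attainable from the complete data (1). Their theorem needs $C$ to be large, as do recent results of this type, see [20]. Their definition excludes $C=1$, and one might expect this value to require all of the data.

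**Problem 1.A.** Is there a finite *lossless* design, one whose worst-case error equals that of the complete data? More generally, what is the exact minimal error for designs of size $n$, and which design attains it?

For bounded noise in diagonal problems, Magaril-Il'yaev and Osipenko [12, 13] discovered that Fourier data beyond a certain frequency are useless. Linear minimax recovery of the whole solution under random noise shows a similar cut-off [11, 17]. These results rest on a basis that diagonalizes the operator, the a priori class and the loss simultaneously. Under the assumptions of [14] there need not be such a basis. In Section 3 we solve Problem 1.A without one, both for bounded noise and for the linear data-functional strategies of Anderssen [1] under white noise.

The main setting of [14], however, admits all measurable estimators under white noise. There, linear estimators can usually be improved [19]. The general theory of Ibragimov and Khas'minskii [9] and Donoho [5] determines the minimax risk only within a factor $1.25$, even for complete data. This cannot decide whether a design is lossless.

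**Problem 1.B.** Solve Problem 1.A under white noise when nonlinear estimators are admitted.

Section 4 does so for every operator if the functionals are sufficiently rough. If the scale is generated by an operator with regularly spaced singular values, the result covers the lower half of the admissible smoothness range. To our knowledge the resulting exact minimax error is new already for complete data.

**Problem 1.C.** Can discretization be unavoidably lossy, and how large is the loss then?

This is treated in Section 5.

## 2. SETUP

Let $\{X^l\}$ be the Hilbert scale with norms $\|x\|_l=\|L^lx\|$. Here $L$ is strictly positive and self-adjoint, with orthonormal eigenbasis $e_1,e_2,\dots$ and nondecreasing eigenvalues of order $k$. We assume that for some $a\ge0$ and $0<d\le D$,

$$d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a},\qquad x\in X. \tag{3}$$

The solution and the functional satisfy $\|x\|_\mu\le1$ and $\|f\|_\nu\le1$, where $\mu>0$ and $-\mu<\nu\le a$. Put

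$$\theta=\frac{\mu+\nu}{a+\mu}\in(0,1],\qquad G=L^{-(a+\mu)},\qquad J=G^\theta,\qquad B=AL^{-\mu}.$$

Substituting $x=L^{-\mu}u$ and $f=L^{-\nu}g$, we have to estimate $\langle g,Ju\rangle$ from $y_\delta=Bu+\delta\xi$, where $\|u\|,\|g\|\le1$ and

$$d\|Gu\|\le\|Bu\|\le D\|Gu\|. \tag{4}$$

The eigenvalues of $G$ are $t_k\asymp k^{-(a+\mu)}$, so $\chi:=\sup_k t_k/t_{k+1}$ is finite. Those of $J^2$ are $\gamma_k=t_k^{2\theta}$, and we set $\gamma_\infty=0$.

We distinguish three settings.

- **(det)** The noise obeys $\|\xi\|\le1$, estimators are arbitrary, and the error is maximized over $\xi$.
- **(lin)** The noise is Gaussian white noise, estimators are linear, and the error is the root mean square error.
- **(all)** As in (lin), but with all measurable estimators.

In each setting let

$$\mathcal E(\Phi,\delta)=\sup_{\|g\|\le1}\ \inf_S\ \sup_{\|u\|\le1}\ (\text{error of }S\text{ for }\langle g,Ju\rangle),$$

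where $S$ uses only (2). We write $Q$ for the orthogonal projection onto the span of $\Phi$. Let $r_n(\delta)$ be the infimum of $\mathcal E(\Phi,\delta)$ over designs of size at most $n$, and let $r_\infty(\delta)$ be the corresponding error for the complete data. The information complexity is

$$\mathcal N_C(\delta)=\inf\{n<\infty:\ r_n(\delta)\le C\,r_\infty(\delta)\},\qquad C\ge1.$$

In [14] the benchmark is $\lim_n r_n(\delta)$. By Theorem 3.1 and Proposition 5.1 below, this limit equals $r_\infty(\delta)$.

Each setting is described by one function $m(s)$, $s\ge0$, and by

$$M(\lambda,\kappa)=\sup_{s\ge0}\,(\lambda+\kappa s)\,m(s),\qquad \lambda,\kappa\ge0. \tag{5}$$

With $Z$ standard normal, these are as follows.

| setting | $m(s)$ | $M(\lambda,\kappa)$ |
|---|---|---|
| (det) | $\min\{1,1/s\}$ | $\lambda+\kappa$ |
| (lin) | $1/(1+s)$ | $\max\{\lambda,\kappa\}$ |
| (all) | $\mathbb E\operatorname{sech}^2(s+\sqrt s Z)$ | given by (5) |

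The last $m(s)$ is the Bayes risk for estimating a uniform random sign $\epsilon$ from $\sqrt s\,\epsilon+Z$. In particular it is at most $1/(1+s)$. In every setting $1/m$ is nondecreasing and convex; for (all) this is part of Lemma 4.1. Also,

$$\max\{\lambda,\,m(1)\kappa\}\le M(\lambda,\kappa)\le\lambda+\kappa. \tag{6}$$

## 3. THE OPTIMAL DESIGN

For $\lambda>0$ let $n(\lambda)=\#\{k:\gamma_k>\lambda\}$, and put

$$\Psi(\lambda)=\sup_{u\ne0}\frac{(\|Ju\|^2-\lambda\|u\|^2)_+}{\|Bu\|^2},\qquad F(\lambda)=M\big(\lambda,\delta^2\Psi(\lambda)\big).$$

We shall see that the indefinite eigenvalue problem

$$(J^2-\lambda I)u=\psi\,B^*Bu \tag{7}$$

has $n(\lambda)$ eigenvectors $u_i$ with positive eigenvalues and orthonormal images $\varphi_i=Bu_i$. These images form the design $\Phi_\lambda$.

**Theorem 3.1.** *In the settings* (det) *and* (lin), *for every $\delta>0$,*

$$r_n(\delta)^2=\inf_{\lambda>\gamma_{n+1}}F(\lambda),\qquad n=0,1,\dots,\infty. \tag{8}$$

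*For finite $n$, an optimal design is $\Phi_\lambda$, where $\lambda$ minimizes $F$ on $[\gamma_{n+1},\infty)$. In the setting* (lin), *formula* (8) *gives*

$$r_n(\delta)=\max\{r_\infty(\delta),\ \gamma_{n+1}^{1/2}\}. \tag{9}$$

The number $\gamma_{n+1}^{1/2}$ is the $n$th minimal error for exact data. So in (9) the errors due to noise and to discretization do not accumulate at all.

The proof needs three preparations.

**Lemma 3.1.** *The function $\Psi$ is nonincreasing and convex. For $\lambda=\varepsilon^{2\theta}$,*

$$\frac{\theta\lambda}{(2\chi D\varepsilon)^2}\le\Psi(\lambda)\le\frac{\theta\lambda}{(d\varepsilon)^2}, \tag{10}$$

*where the lower bound requires $2\varepsilon\le t_1$. The function $F$ is convex and continuous on $(0,\infty)$.*

*Proof.* The function $\Psi$ is a supremum of nonincreasing convex functions. By concavity, $t^{2\theta}-\lambda\le\theta\lambda t^2/\varepsilon^2$. Hence $J^2-\lambda I\le\theta\lambda\varepsilon^{-2}G^2$, and (4) gives the upper bound. If $2\varepsilon\le t_1$, some $t_k$ lies in $[2\varepsilon,2\chi\varepsilon]$. Testing with $e_k$ and using $4^\theta-1\ge\theta$ gives the lower bound. Finally, $M$ is convex and nondecreasing in both variables, so $F$ is finite and convex. ∎

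**Proposition 3.1.** *Problem* (7) *has solutions $(u_i,\psi_i)$, $i=1,\dots,n(\lambda)$, with $0<\psi_i\le\Psi(\lambda)$ and orthonormal $\varphi_i=Bu_i$, such that*

$$\|Ju\|^2\le\lambda\|u\|^2+\sum_{i=1}^{n(\lambda)}\psi_i\langle Bu,\varphi_i\rangle^2,\qquad u\in X. \tag{11}$$

*Proof.* Let $K=J^2-\lambda I$. Suppose that $u_1,\dots,u_{i-1}$ have been found, and let

$$X_i=\{u:\langle Bu,\varphi_j\rangle=0\text{ for }j<i\}.$$

Then $X=X_i+\operatorname{span}\{u_j:j<i\}$. If $\langle Ku,u\rangle\le0$ on $X_i$, we stop. Otherwise let $\psi_i\in(0,\Psi(\lambda)]$ be the supremum of $\langle Ku,u\rangle/\|Bu\|^2$ on $X_i$.

Take a maximizing sequence of unit vectors with weak limit $u$. Since $J$ is compact, $\|Ju\|^2\ge\lambda$, so $u\ne0$. The form $\langle Ku,u\rangle-\psi_i\|Bu\|^2$ is weakly upper semicontinuous, is nonpositive on $X_i$, and tends to zero along the sequence. Hence it vanishes at $u$. Put $u_i=u/\|Bu\|$.

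By maximality, $Ku_i-\psi_iB^*Bu_i$ is orthogonal to $X_i$. It is also orthogonal to $u_j$ for $j<i$, because $\langle Ku_i,u_j\rangle=\psi_j\langle Bu_i,\varphi_j\rangle=0$. Thus (7) holds.

The operator $K$ is positive definite on the span of the $u_i$, so the process stops after $N\le n(\lambda)$ steps. It is then nonpositive on a subspace of codimension $N$, whence $N=n(\lambda)$. Any $u$ equals $\sum c_iu_i+u'$ with $c_i=\langle Bu,\varphi_i\rangle$ and $u'\in X_{N+1}$. Therefore

$$\langle Ku,u\rangle=\sum\psi_ic_i^2+\langle Ku',u'\rangle\le\sum\psi_ic_i^2.\qquad∎$$

**Proposition 3.2.** *In all three settings, $r_n(\delta)^2$ is at least the right-hand side of* (8).

*Proof.* Fix a design of size at most $n$, or take $Q=I$ if $n=\infty$. Put $T=QB/\delta$. We claim that

$$\mathcal E(\Phi,\delta)^2\ge\rho:=\sup_{\|u\|=1}\|Ju\|^2\,m(\|Tu\|^2). \tag{12}$$

For a unit vector $u$, take $g=Ju/\|Ju\|$ and $s=\|Tu\|^2$. In (det), both elements $\pm\min\{1,s^{-1/2}\}u$ are compatible with zero data. In (lin), the mean square error of $\langle z,Qy_\delta\rangle/\delta$ at $u$ is

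$$(\|Ju\|-\langle Qz,Tu\rangle)^2+\|Qz\|^2\ge\|Ju\|^2/(1+s).$$

In (all), use the uniform prior on $\{u,-u\}$. This proves (12).

By Brickman's theorem [2], the image of the unit sphere of $\mathbb R^k$, $k\ge3$, under a pair of quadratic forms is convex. Applied to three-dimensional subspaces, it shows that $\{(\|Tu\|^2,\|Ju\|^2):\|u\|=1\}$ is convex. This set is disjoint from the open convex set $\{(s,y)\in\mathbb R^2:y>\rho/m(s_+)\}$. A separating line cannot be vertical. So there are real $\lambda,\kappa$ with

$$J^2\le\lambda I+\kappa T^*T,\qquad \lambda+\kappa s\le\rho/m(s_+)\quad(s\in\mathbb R).$$

Letting $s\to-\infty$ gives $\kappa\ge0$. Moreover $\lambda\ge\gamma_{n+1}$. For finite $n$ this follows by testing with a vector in $\ker T\cap\operatorname{span}\{e_1,\dots,e_{n+1}\}$, and for $n=\infty$ by testing with $e_k$, $k\to\infty$.

Now $M(\lambda,\kappa)\le\rho$, and $\delta^2\Psi(\lambda')\le\kappa$ for every $\lambda'>\lambda$. Hence $F(\lambda')\le\rho+\lambda'-\lambda$. Let $\lambda'\downarrow\lambda$. ∎

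*Proof of Theorem* 3.1. We have $n(\lambda)\le n$ exactly when $\lambda\ge\gamma_{n+1}$. By Proposition 3.2 and continuity of $F$, it suffices to show that $\mathcal E(\Phi_\lambda,\delta)^2\le F(\lambda)$ for all $\lambda>0$.

Let $T=QB/\delta$ for this design, and let $\kappa=\delta^2\Psi(\lambda)$. By (11), $J^2\le\Lambda:=\lambda I+\kappa T^*T$. Given $\|g\|\le1$, put $h=\Lambda^{-1}Jg$. Then

$$\langle\Lambda h,h\rangle=\langle g,Jh\rangle\le\langle\Lambda h,h\rangle^{1/2},\qquad\text{so}\qquad\langle\Lambda h,h\rangle\le1. \tag{13}$$

The strategy $S=\kappa\langle Th,y_\delta\rangle/\delta$ uses only the design, and

$$\langle g,Ju\rangle-S=\lambda\langle h,u\rangle-\kappa\langle Th,\xi\rangle.$$

By (13), its squared error is at most $(\lambda\|h\|+\kappa\|Th\|)^2\le\lambda+\kappa$ in (det). In (lin) it is at most $\lambda^2\|h\|^2+\kappa^2\|Th\|^2\le\max\{\lambda,\kappa\}$. This proves (8).

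In (9) the inequality "$\ge$" is clear. If $\lambda>r_\infty(\delta)^2$, then $F(\lambda')<\lambda$ for some $\lambda'$. Hence $\lambda'<\lambda$ and $\delta^2\Psi(\lambda)\le\delta^2\Psi(\lambda')<\lambda$, so $F(\lambda)=\lambda$. This gives "$\le$". ∎

**Corollary 3.1.** *Let $\nu<a$, and consider any setting in which* (8) *holds for small $\delta$. For $C\ge1$ let $\lambda_C$ be the largest $\lambda$ with $F(\lambda)\le C^2\min F$. Then*

$$\mathcal N_C(\delta)=n(\lambda_C)\asymp\delta^{-1/(a+\mu)}\qquad(\delta\to0).$$

*In particular this holds for $C=1$.*

*Proof.* We always have $F(\lambda)\ge\lambda$. By (6) and (10),

$$F(\varepsilon^{2\theta})\asymp\varepsilon^{2\theta}(1+\delta^2/\varepsilon^2)\qquad\text{for }2\varepsilon\le t_1.$$

As $\theta<1$, the minimum of $F$ is attained and has order $\delta^{2\theta}$. Also, $F(\varepsilon^{2\theta})\le C^2\min F$ forces $\varepsilon\asymp\delta$. By (8), $r_n\le Cr_\infty$ is equivalent to $\gamma_{n+1}\le\lambda_C$, that is, to $n\ge n(\lambda_C)$. Finally, $n(\varepsilon^{2\theta})\asymp\varepsilon^{-1/(a+\mu)}$. ∎

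**Remark 3.1.** In the situation of the corollary, let $n<\mathcal N_1(\delta)$. Convexity of $F$ shows that the optimal parameter is then $\lambda=\gamma_{n+1}$. So this optimal design depends neither on $\delta$ nor on the setting.

**Remark 3.2.** For a *given* design, the duality between two-point bounds and Tikhonov-type strategies is classical; see Melkman and Micchelli [15], and also [5, 7]. Plaskota [18] optimizes over noisy functionals of bounded norm applied to $x$ itself. Definite eigenvalue problems are used for Bayesian dimension reduction in [21]. The additional ingredient here is (11). It shows that the inequality $J^2\le\lambda I+\Psi(\lambda)B^*B$ survives, with the same constants, when $B$ is replaced by $QB$ with $Q$ of the least conceivable rank.

## 4. THE OPTIMAL DESIGN WHEN ESTIMATORS MAY BE NONLINEAR

From now on the setting is (all), unless stated otherwise.

**Theorem 4.1.** *Suppose that one of the following holds:*

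(a) *$d=D$, $\ t_{k+1}/t_k\to1$, and $\theta\le1/2$, that is, $\nu\le(a-\mu)/2$;*

(b) *$A$ is any operator obeying* (3), *and $\theta\le\frac1{400}\big(\frac d{\chi D}\big)^4$.*

*Then there is $\delta_0>0$ such that* (8) *holds for all $\delta\le\delta_0$ and all $n\le\infty$, with optimal designs as in Theorem* 3.1. *In particular, a lossless design exists, and its least size is given by Corollary* 3.1 *with $C=1$.*

The condition $d=D$ holds when the scale is generated by $A^*A$, so that smoothness is expressed by source conditions. The bound in (b) does not depend on $\nu$. Thus (b) covers an interval $-\mu<\nu\le\nu_0$ for every operator.

We shall split the data into two independent parts. One is treated by an unbiased linear strategy. The other carries so weak a signal that its minimax problem can be solved exactly. We begin with properties of $m$. Put

$$\eta(s)=-s\,m'(s)/m(s),\qquad\Delta(s)=1-(1+s)m(s).$$

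**Lemma 4.1.** *The function $1/m$ is increasing and convex, $\Delta\ge0$, and $m+\eta\ge1$. There is an absolute constant $\bar s>1$ such that*

$$\eta(s)<1\quad\text{and}\quad\bar s^2\Delta(s)\le s^2m(s)(1-\eta(s))\qquad\text{for }0<s\le\bar s. \tag{14}$$

*Proof.* Let $W\sim N(0,s)$. The law of $s+W$ has density $e^{w-s/2}$ with respect to that of $W$. Using also $\frac d{ds}\mathbb E\phi(W)=\frac12\mathbb E\phi''(W)$, we get

$$\begin{gathered}m=e^{-s/2}\,\mathbb E\operatorname{sech}W,\qquad m'=-e^{-s/2}\,\mathbb E\operatorname{sech}^3W,\\ m''=e^{-s/2}\,\mathbb E(6\operatorname{sech}^5W-4\operatorname{sech}^3W).\end{gathered} \tag{15}$$

Let $[\,\cdot\,]$ denote the mean under the density proportional to $e^{-w^2/2s}\operatorname{sech}w$. Put $\tau=\tanh w$, $v=[\tau^2]$ and $P=[w\tau]$. Integration by parts gives $[\phi']=[\phi\,(\tau+w/s)]$. The choices $\phi=\tau,\ w,\ \tau^3$ yield

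$$P=s(1-2v),\qquad[w^2]=s(1-P),\qquad[\tau^4]\le\frac{3sv}{1+4s},$$

where the last step uses $w\tau^3\ge\tau^4$. From $v\le P\le[w^2]$ and $P^2\le v[w^2]$ we obtain

$$\frac s{1+2s}\le P\le\frac s{1+s},\qquad P(1+s+P)\le s. \tag{16}$$

In particular $2v\ge s/(1+s)$. By (15), $\eta=s(1-v)=(s+P)/2$, and

$$m\,(1/m)''=4v+2v^2-6[\tau^4]\ge v\Big(4+\frac s{1+s}-\frac{18s}{1+4s}\Big)=\frac{v\,(2s^2+3s+4)}{(1+s)(1+4s)}>0.$$

So $1/m$ is convex, with value $1$ and slope $1$ at zero. This implies $1/m\ge1+s$ and $s(1/m)'\ge1/m-1$. These are the claims $\Delta\ge0$ and $m+\eta\ge1$.

Now let $s\le1$. By (16), $P\ge s/3$ and hence $P\le3s/(3+4s)$. Thus $\eta\le s(3+2s)/(3+4s)\le5/7$. Integrating $\eta/s$, we find

$$1/m(s)\le e^{s/2}(1+4s/3)^{3/8}<1+s+\tfrac27s^2,\qquad0<s\le1.$$

To check the last inequality, consider the logarithm of the right side minus that of the left side. It vanishes at $0$, and its derivative has the sign of $5-4s-4s^2$. So it first increases and then decreases. Its value at $1$ is $\log\frac{16}7-\frac12-\frac38\log\frac73>0.008$.

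Consequently $\Delta/m<\frac27s^2\le s^2(1-\eta)$ on $(0,1]$. The ratio $\Delta/(s^2m(1-\eta))$ is therefore below $1$ there, and its upper limit at $0$ is at most $2/7$. By continuity, (14) holds for $\bar s$ close to $1$. ∎

**Proposition 4.1.** *Let $T:X\to\mathbb R^n$ satisfy $\|T\|^2\le\bar s$, and let $Y\sim N(Tu,I)$. For every $h\in X$,*

$$\inf_S\sup_{\|u\|\le1}\mathbb E\,(\langle h,u\rangle-S(Y))^2=\max_{\|u\|=1}\langle h,u\rangle^2\,m(\|Tu\|^2).$$

*For a suitable maximizer $u_*$, the estimator $\langle h,u_*\rangle\tanh\langle Tu_*,Y\rangle$ is minimax.*

*Proof.* Two-point priors give "$\ge$". For the converse let $h\ne0$. Only the projection of $u$ onto the span of $h$ and the range of $T^*$ matters, so we may assume $\dim X<\infty$. Let $u_*$ be a maximizer and scale $h$ so that $\langle h,u_*\rangle=1$. Put $s=\|Tu_*\|^2$, and let $m,\eta,\Delta$ be evaluated at $s$. We must show that the risk $R(u)$ of $\tanh\langle Tu_*,Y\rangle$ is at most $m$ on the unit ball.

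*Step 1: reduction to two variables.* The Lagrange condition at $u_*$ reads

$$h=(1-\eta)u_*-(m'/m)\,T^*Tu_*.$$

If $s=0$, then $h=u_*$ and the claim is clear. Otherwise write $T^*Tu_*/s=u_*+u_\perp$ with $u_\perp\perp u_*$. Then $h=u_*+\eta u_\perp$ and $1+\|u_\perp\|^2\le\bar s/s$.

For $\|u\|\le1$ put

$$c=\langle u,u_*\rangle,\qquad b=\langle u,u_\perp\rangle,\qquad p=c+\eta b,\qquad q=c+b.$$

Then $\langle h,u\rangle=p$ and $\langle Tu_*,Y\rangle\sim N(sq,s)$. With $W\sim N(0,s)$, let

$$H(q)=\mathbb E\tanh(sq+W),\qquad H_1(q)=\mathbb E\operatorname{sech}^2(sq+W).$$

We have

$$R(u)=p^2-2pH(q)+1-H_1(q). \tag{17}$$

Clearly $H'=sH_1$. The change of measure leading to (15) gives

$$H(1)=1-m,\qquad H_1(1)=m,\qquad H_1'(1)=-2s(m+m')=-2m(s-\eta).$$

*Step 2: a polynomial majorant.* The product formula

$$\operatorname{sech}^2w=\prod_{k\ge1}\Big(1+\frac{w^2}{\pi^2(k-1/2)^2}\Big)^{-2}$$

shows that $\operatorname{sech}^2w=\mathbb Ee^{-\Gamma w^2}$, where $\Gamma\ge0$ is a convergent sum of independent gamma variables. Hence $H_1(q)$ is a positive mixture of functions $e^{-\alpha q^2}$, $\alpha\ge0$. So is $H(q)/q=s\int_0^1H_1(qt)\,dt$. Both are thus convex functions of $q^2$. Their tangents at $q^2=1$ give

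$$H_1(q)\ge m-m(s-\eta)(q^2-1),\qquad H(q)/q\ge1-m-\tfrac12\Delta\,(q^2-1).$$

If $pq\ge0$, inserting these bounds in (17) yields

$$\begin{aligned}R(u)-m&\le p^2-2(1-m)pq+(1-m-m\eta)q^2-m(1-\eta)+\Delta(pq-1)(q^2-1)\\&=-m(1-\eta)(1-c^2)-(1-\eta)(m+\eta-1)b^2+\Delta(pq-1)(q^2-1).\end{aligned} \tag{18}$$

*Step 3: the case $pq\ge0$.* Let $c'=\sqrt{1-c^2}$. Then $b=\beta c'$ with $|\beta|\le\|u_\perp\|$, and

$$pq-1=c'\big((1+\eta)\beta c+(\eta\beta^2-1)c'\big).$$

By the Cauchy–Schwarz inequality,

$$|pq-1|\le c'\sqrt{(1+\beta^2)(1+\eta^2\beta^2)}\le c'\bar s/s.$$

The same computation with $1$ in place of $\eta$ gives $|q^2-1|\le c'\bar s/s$. By Lemma 4.1, the right side of (18) is nonpositive.

*Step 4: the case $pq<0$.* By symmetry let $q>0>p$. Chebyshev's association inequality and (15) give

$$H_1(0)=\mathbb E\operatorname{sech}^2W\le\frac{\mathbb E\operatorname{sech}^3W}{\mathbb E\operatorname{sech}W}=\frac\eta s.$$

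Since $H_1$ is largest at $0$, we have $H(q)\le\eta q$.

Let $z=u_*+u_\perp$ and $\tilde u=2qz/\|z\|^2-u$. This reflection preserves $\|u\|$ and $q$. Since $\langle h,z\rangle\ge\eta\|z\|^2$, the value $\tilde p=\langle h,\tilde u\rangle$ satisfies $p+\tilde p\ge2\eta q\ge2H(q)$. In particular $\tilde p>0$, and

$$R(\tilde u)-R(u)=(\tilde p-p)(\tilde p+p-2H(q))\ge0.$$

Step 3 applies to $\tilde u$, so $R(u)\le m$. ∎

*Proof of Theorem* 4.1. As before, it suffices to prove $\mathcal E(\Phi_\lambda,\delta)^2\le F(\lambda)$ for all $\lambda>0$. Put $\kappa=\delta^2\Psi(\lambda)$ and $\rho=F(\lambda)=M(\lambda,\kappa)\ge\lambda$. If $\kappa\le\rho$, the linear strategy of Section 3 suffices. So let $\kappa>\rho$.

*Splitting the data.* Define

$$w_i=\frac{(\delta^2\psi_i-\rho)_+}{\kappa-\rho}\in[0,1],\qquad\text{so that}\qquad\delta^2\psi_i\le\kappa w_i+\rho(1-w_i).$$

With auxiliary independent standard normal variables $\zeta_i$, set

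$$Y_{1,i}=\sqrt{w_i}\,\frac{y_{\delta,i}}\delta+\sqrt{1-w_i}\,\zeta_i,\qquad Y_{2,i}=\sqrt{1-w_i}\,\frac{y_{\delta,i}}\delta-\sqrt{w_i}\,\zeta_i.$$

Then $Y_1\sim N(T_1u,I)$ and $Y_2\sim N(T_2u,I)$ are independent, where

$$(T_1u)_i=\sqrt{w_i}\,\langle Bu,\varphi_i\rangle/\delta,\qquad(T_2u)_i=\sqrt{1-w_i}\,\langle Bu,\varphi_i\rangle/\delta.$$

We show below that, for $\delta\le\delta_0$ with $\delta_0$ independent of $\lambda$,

$$\|T_1\|^2\le\bar s. \tag{19}$$

Let $\Lambda_1=\lambda I+\kappa T_1^*T_1$ and $\Lambda=\Lambda_1+\rho T_2^*T_2$. By (11), $J^2\le\Lambda$. As in (13), $Jg=\Lambda h$ with $\langle\Lambda h,h\rangle\le1$. Thus

$$\langle g,Ju\rangle=\langle\Lambda_1h,u\rangle+\rho\langle T_2h,T_2u\rangle.$$

Estimate the first term from $Y_1$ by Proposition 4.1. For unit $u$ we have

$$\langle\Lambda_1h,u\rangle^2\le\langle\Lambda_1h,h\rangle(\lambda+\kappa\|T_1u\|^2),$$

so by (5) the risk is at most $\rho\langle\Lambda_1h,h\rangle$. Estimate the second term by $\rho\langle T_2h,Y_2\rangle$, which is unbiased with variance $\rho^2\|T_2h\|^2$. By independence the two risks add, and their sum is at most $\rho\langle\Lambda h,h\rangle\le\rho$. Averaging the estimator over $\zeta$ does not increase the risk.

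*Proof of* (19) *in case* (a). Rescaling $A$ and $\delta$, we may assume $B^*B=G^2$. The $u_i$ can then be chosen as multiples of the $e_k$ with $\gamma_k>\lambda$. Another choice within an eigenspace changes neither $Q$ nor $T_1^*T_1$.

Put $\ell_k=t_k^2/\delta^2$, and divide $\lambda,\kappa,\rho$ by $\delta^{2\theta}$ without changing notation. Then $\ell_k^\theta\le\lambda+\kappa\ell_k$ for all $k$, and

$$\|T_1\|^2=\max_k\frac{(\ell_k^\theta-\lambda-\rho\ell_k)_+}{\kappa-\rho}.$$

The $k$th term is at most $\ell_k$, so only $\ell=\ell_k>\bar s$ needs attention.

Let $b=\sqrt{\bar s}$ and $\omega=1+(b-1)^2/b>1$. Since $t_{k+1}/t_k\to1$, for small $\delta$ each interval $[y/\omega,y]$ with $0<y\le b$ contains some $\ell_j$. Hence $\lambda+\kappa y\ge(y/\omega)^\theta$ for these $y$.

Put $t=1+\ell-b\ge1$. Since $\ell\ge b^2$, we have $bt=\ell+(b-1)(\ell-b)\ge\omega\ell$. Using $\rho\ge\lambda$ and $\theta\le1/2$, we get

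$$\lambda+\kappa b+\rho(\ell-b)\ \ge\ t\,(\lambda+\kappa b/t)\ \ge\ t^{1-\theta}(b/\omega)^\theta\ \ge\ (tb/\omega)^\theta\ \ge\ \ell^\theta.$$

So the $k$th term is at most $b\le\bar s$.

*Proof of* (19) *in case* (b). Let $\delta\le dt_1/2$ and $\lambda=\varepsilon^{2\theta}$. From $\kappa>\lambda$ and (10) we get $\varepsilon\le\sqrt\theta\,\delta/d\le t_1/2$. The proof of Lemma 4.1 gave $m(1)\ge7/16$. Hence, by (6) and (10),

$$\rho\ge\frac7{16}\,\frac{\theta\lambda\delta^2}{(2\chi D\varepsilon)^2}.$$

Let $\varphi=\sum c_i\varphi_i$ be a unit vector involving only indices with $w_i>0$. By (7), $B^*\varphi=(J^2-\lambda I)v$, where $v=\sum c_iu_i/\psi_i$ satisfies $\|Bv\|\le\delta^2/\rho$.

Let $\Pi$ project onto the span of the $e_k$ with $t_k\le\varepsilon$. By (4), $\|\Pi B^*\varphi\|\le D\varepsilon$. For $t>\varepsilon$ we have $0<t^{2\theta}-\lambda\le2\theta\lambda t/\varepsilon$, and therefore

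$$\|(I-\Pi)B^*\varphi\|\le\frac{2\theta\lambda}\varepsilon\|Gv\|\le\frac{2\theta\lambda\delta^2}{\varepsilon d\rho}\le\frac{19\chi^2D^2\varepsilon}d.$$

It follows that

$$\|T_1\|\le\sup_\varphi\|B^*\varphi\|/\delta\le20(\chi D/d)^2\sqrt\theta\le1.\qquad∎$$

In case (a) the asymptotic constants are explicit.

**Corollary 4.1.** *Assume* (a) *with $d=1$. The function $s^\theta m(s)$ has a unique maximizer $s_\theta$. As $\delta\to0$,*

$$r_\infty(\delta)^2\sim s_\theta^\theta\,m(s_\theta)\,\delta^{2\theta},\qquad\mathcal N_1(\delta)=n(\lambda_1)\quad\text{with}\quad\lambda_1\sim(1-\theta)s_\theta^\theta\,\delta^{2\theta}.$$

*Proof.* Let $h_s(y)=(1-\theta)s^\theta+\theta s^{\theta-1}y$ be the tangent of $y^\theta$ at $s$. For $\lambda=(1-\theta)s^\theta\delta^{2\theta}$, the condition $t_{k+1}/t_k\to1$ gives $\delta^{2-2\theta}\Psi(\lambda)\to\theta s^{\theta-1}$. Hence $\delta^{-2\theta}F(\lambda)\to\sup_yh_s(y)m(y)$.

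Let $s_\theta$ be any maximizer of $y^\theta m(y)$, with value $c$. The function $y^\theta$ touches the convex function $c/m$ from below at $s_\theta$. So the limit equals $c$ for $s=s_\theta$. For every other $s$ it exceeds $c$, because $h_s(s_\theta)>s_\theta^\theta$. Thus $s_\theta$ is unique, and the convex functions $\delta^{-2\theta}F(\delta^{2\theta}\,\cdot)$ converge pointwise to a function with a unique minimizer. Their minima and minimizers therefore converge. ∎

**Example 1.** Let $A=I$ on $L^2(0,1)$, $e_k(t)=\sqrt2\sin\pi kt$, and $Le_k=\pi ke_k$. Take $\mu=1$ and $\nu=-1/2$, so that $\theta=1/2$ and $\gamma_k=1/(\pi k)$.

The last proof applies also in (lin), where $s_{1/2}=1$. For linear strategies it gives

$$r_\infty(\delta)^2\sim\delta/2,\qquad\mathcal N_1(\delta)\sim2/(\pi\delta)\approx0.64/\delta.$$

In (all), $s_{1/2}$ solves $\eta(s)=1/2$, that is, $P=1-s$. By (16), $2/3\le s_{1/2}\le1/\sqrt2$. Numerically $s_{1/2}\approx0.67$, so that for small $\delta$

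$$r_\infty(\delta)^2\approx0.47\,\delta,\qquad\mathcal N_1(\delta)\approx0.78/\delta.$$

Thus nonlinear estimators profit from about one fifth more observations than linear ones.

**Remark 4.1.** For $\dim X=1$, Proposition 4.1 is due to Casella and Strawderman [3]. Small parameter sets in higher dimensions are studied in [4]. Tangent bounds in the squared variable are familiar from [10], and splitting a Gaussian observation by added noise is a standard device, see [16]. Lower bounds from one-dimensional subproblems go back to [5, 9]. Theorem 4.1 shows that the simplest of them, namely (12), is attained for the complete data and for the optimal designs.

## 5. LIMITS OF LOSSLESS DISCRETIZATION

By (9), linear strategies always admit a finite lossless design, even for $\nu=a$. This is false for arbitrary estimators.

**Theorem 5.1.** *Let $\nu=a$ and $d=D$, and fix $\delta\le dt_1/20$. Then $\mathcal N_1(\delta)=\infty$. More precisely,*

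$$r_n(\delta)^2-r_\infty(\delta)^2\asymp n^{-2(a+\mu)}\qquad(n\to\infty).$$

The upper bound follows from a general estimate, which also removes the requirement of a large constant from [14, Theorem 5.1].

**Proposition 5.1.** *For every operator obeying* (3) *and every $\nu\in(-\mu,a]$,*

$$r_n(\delta)^2\le r_\infty(\delta)^2\exp(D^2t_{n+1}^2/\delta^2).$$

*Consequently $\mathcal N_C(\delta)\asymp\delta^{-1/(a+\mu)}$ for every $C>1$.*

*Proof.* Take a design spanning $Be_1,\dots,Be_n$. Then $\|(I-Q)B\|\le Dt_{n+1}$. Given an estimator $S$ for the complete data, replace the unobserved part $(I-Q)y_\delta$ by pure noise and average over that noise. Call the result $\bar S$.

The law of pure noise has a density $p_u$ with respect to the law of $(I-Q)y_\delta$, and $\mathbb Ep_u^2=\exp(\|(I-Q)Bu\|^2/\delta^2)$. The two parts of the data are independent, so

$$\bar S-\langle g,Ju\rangle=\mathbb E\big((S-\langle g,Ju\rangle)\,p_u\mid Qy_\delta\big).$$

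The Cauchy–Schwarz inequality proves the first claim, and with it the upper bound on $\mathcal N_C$. The lower bound follows from $r_n^2\ge\gamma_{n+1}$ and $r_\infty^2=O(\delta^{2\theta})$, both contained in Section 3. ∎

*Proof of Theorem* 5.1. We may assume $d=1$. Then $B=UJ$ with an isometry $U$. Put $\sigma=t_1/\delta\ge20$.

Let $\varrho$ be the minimax risk for estimating $w\in[-\sigma,\sigma]$ from $Y=w+Z$. We use two known facts. First, there is a least favourable prior: its Bayes risk is $\varrho$, and its posterior mean $\hat w(Y)$ has maximal risk $\varrho$, see [3, 6]. Second, the van Trees inequality [8] with the squared cosine prior gives $\varrho\ge\sigma^2/(\sigma^2+\pi^2)$.

For unit $g$, the statistic $\langle Ug,y_\delta\rangle/\delta$ is normal with variance $1$ and mean $\langle g,Ju\rangle/\delta\in[-\sigma,\sigma]$. Hence $r_\infty(\delta)^2\le\delta^2\varrho$.

Let $w$ follow the least favourable prior. Put

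$$V=w-\hat w(Y),\qquad b(w)=\mathbb E(V\mid w),\qquad c_0=\mathbb E\Big(|b(w)|\sqrt{1-w^2/\sigma^2}\Big).$$

We claim that $c_0>0$. Otherwise $b(w)=0$ almost surely on $\{|w|<\sigma\}$. Let $p=\mathbb P(|w|=\sigma)$. Since $|b|\le\sqrt\varrho$,

$$\varrho=\mathbb E(Vw)=\mathbb E(b(w)w)\le p\sigma\sqrt\varrho.$$

On the other hand $|\hat w|\le\sigma$, so

$$1-\varrho=\mathbb E(Y-\hat w)^2\ge p\,\mathbb EZ_+^2=p/2.$$

Thus $\sqrt\varrho\le2\sigma(1-\varrho)$. With the van Trees bound this gives $\sigma^2+\pi^2\le4\pi^4<400$, a contradiction.

Now fix a design of size at most $n$. There is a unit vector $v\in\operatorname{span}\{e_2,\dots,e_{n+2}\}$ with $QBv=0$. It satisfies $\|Jv\|\ge t_{n+2}$. For $\alpha^2+\beta^2=1$ let

$$u=\frac w\sigma e_1+\operatorname{sign}(b(w))\sqrt{1-w^2/\sigma^2}\;v,\qquad g=\alpha e_1+\beta\frac{Jv}{\|Jv\|}.$$

The recorded data are a function of $\delta(wUe_1+\xi)$, for which $Y=w+\langle\xi,Ue_1\rangle$ is sufficient. So $V$ is orthogonal to every square integrable estimator $S$, and

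$$\mathbb E\big((\langle g,Ju\rangle-S)V\big)=\alpha\delta\varrho+\beta\|Jv\|c_0.$$

Apply the Cauchy–Schwarz inequality, using $\mathbb EV^2=\varrho$, and maximize over $(\alpha,\beta)$. This gives

$$\mathcal E(\Phi,\delta)^2\ge\delta^2\varrho+c_0^2t_{n+2}^2/\varrho\ge r_\infty(\delta)^2+c_0^2t_{n+2}^2/\varrho.$$

Proposition 5.1 supplies the matching upper bound. ∎

## 6. SUMMARY

One family of designs, obtained from (7), is exactly optimal for bounded noise, for linear strategies under white noise, and, in the range of Theorem 4.1, for arbitrary estimators under white noise. The three minimal errors are given by the same formula (8) and differ only through the function $m$. For $\nu<a$, a lossless design then needs no more observations, in order, than a design that is optimal up to a large constant. These designs are independent of the functional, but they do depend on $A$, $\mu$ and $\nu$.

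The nonlinear estimator of Section 4 keeps the practical advantage of the data-functional strategy. After averaging over the auxiliary noise, it is one linear functional of the data plus a smoothed hyperbolic tangent of a second one. Both functionals can be computed before the data arrive.

Problem 1.B is not settled here in full. We have not decided whether a finite lossless design exists for arbitrary estimators when $\nu<a$ lies outside the range of Theorem 4.1. For scales generated by the operator, with $t_{k+1}/t_k\to1$, the remaining range is $(a-\mu)/2<\nu<a$. There, Proposition 5.1 bounds the loss but does not show that it vanishes.

## REFERENCES

1. R. S. Anderssen, The linear functional strategy for improperly posed problems, *in* "Inverse Problems," pp. 11–30, Birkhäuser, Basel, 1986.
2. L. Brickman, On the field of values of a matrix, *Proc. Amer. Math. Soc.* **12** (1961), 61–66.
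3. G. Casella and W. E. Strawderman, Estimating a bounded normal mean, *Ann. Statist.* **9** (1981), 870–878.
4. A. DasGupta, Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set, *Sankhyā Ser. A* **47** (1985), 326–332.
5. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994), 238–270.
6. D. L. Donoho, R. C. Liu, and B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Ann. Statist.* **18** (1990), 1416–1437.
7. S. Foucart and C. Liao, Optimal recovery from inaccurate data in Hilbert spaces: Regularize, but what of the parameter?, arXiv:2111.02601.
8. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.
9. I. A. Ibragimov and R. Z. Khas'minskii, On nonparametric estimation of the value of a linear functional in Gaussian white noise, *Theory Probab. Appl.* **29** (1985), 18–32.
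10. T. S. Jaakkola and M. I. Jordan, Bayesian parameter estimation via variational methods, *Statist. Comput.* **10** (2000), 25–37.
11. K. Yu. Krivosheev, On optimal recovery of values of linear operators from information known with a stochastic error, *Sb. Math.* **212** (2021), 1588–1607.
12. G. G. Magaril-Il'yaev and K. Yu. Osipenko, Optimal recovery of functions and their derivatives from Fourier coefficients prescribed with an error, *Sb. Math.* **193** (2002), 387–407.
13. G. G. Magaril-Il'yaev and K. Yu. Osipenko, Optimal recovery of functions and their derivatives from inaccurate information about the spectrum and inequalities for derivatives, *Funktsional. Anal. i Prilozhen.* **37**, No. 3 (2003), 51–64.
14. P. Mathé and S. V. Pereverzev, Direct estimation of linear functionals from indirect noisy observations, *J. Complexity* **18** (2002), 501–516.
15. A. A. Melkman and C. A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, *SIAM J. Numer. Anal.* **16** (1979), 87–105.
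16. A. Nemirovski, Topics in non-parametric statistics, *in* Lecture Notes in Math., Vol. 1738, Springer, Berlin, 2000.
17. M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16** (1980), 120–133.
18. L. Plaskota, "Noisy Information and Computational Complexity," Cambridge Univ. Press, Cambridge, 1996.
19. J. Sacks and W. Strawderman, Improvements on linear minimax estimates, *in* "Statistical Decision Theory and Related Topics III," Vol. 2, pp. 287–304, Academic Press, New York, 1982.
20. S. G. Solodky and Y. A. Volynets, Optimal recovery from inexact Fourier–Hermite coefficients: Minimax error and information complexity, arXiv:2611.39894.
21. A. Spantini, T. Cui, K. Willcox, L. Tenorio, and Y. Marzouk, Goal-oriented optimal approximations of Bayesian linear inverse problems, *SIAM J. Sci. Comput.* **39** (2017), S167–S196.
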